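\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{On the Efficiency of Semi-supervised\\ Nonparametric Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown distribution is to be learned from $N$ samples. Each is seen exactly with probability at least $\gamma$, and otherwise through a known channel. We ask for which channels the nonparametric maximum likelihood estimate is asymptotically efficient. Earlier answers treat special channels or need empirical process conditions. For the estimate that Expectation Maximization (EM) computes from the labeled samples, we give conditions on one quantity, a truncated chi-square information $D_N$, with no assumption on dimension, smoothness or entropy. If $D_N$ is bounded, the estimate is efficient for every square integrable functional and every $\gamma>0$. If $D_N=o(\sqrt N)$ and $\gamma>1/2$, it is efficient for every bounded functional. Counterexamples show that both growth conditions and the constant $1/2$ are optimal. Under a uniform law of large numbers, efficiency for bounded functionals extends to the unrestricted maximum likelihood estimate and to every fixed point of EM.
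\end{abstract}

\section{Introduction}

A variable $X$ can often be measured exactly on only part of a sample, while for the rest we see the output $Y$ of a noisy channel. We call the two kinds of samples labeled and unlabeled. When nothing is assumed about the law of $X$, the natural estimate is the nonparametric maximum likelihood estimate (MLE), usually computed by EM. It has no tuning parameter, but it has at least as many unknowns as there are labeled samples. For which channels is it asymptotically efficient? The model dates from the 1980s, and we know of no sharp answer.

Our starting point is an observation of Sula and Zheng \cite{SZ} on population EM for finite mixtures. Labeled samples multiply the convergence coefficient of EM by the unlabeled share of each component, and so they can turn an expanding iteration into a contracting one. That work concerns the speed of the algorithm. We apply its mechanism to the sampling error, with every labeled sample acting as a mixture component. The contributions are as follows.
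\begin{itemize}
\item We bound the distance between the estimate and its efficient linear approximation by a multiple of $(1+D_N)/N$, for every channel with a density and every $N$. This yields efficiency under growth conditions on $D_N$, and a functional central limit theorem for all Donsker classes when $D_N$ is bounded.
\item We prove that the two main growth conditions are optimal. For bounded functionals, $D_N=o(\sqrt N)$ suffices for all channels if and only if more than half of the samples are labeled.
\item We extend the result to the unrestricted MLE, and we bound the number of EM iterations needed for efficiency.
\end{itemize}

The model is due to Has'minskii and Ibragimov \cite{HI}. Vardi and Zhang \cite{VZ} obtained the limit law of the MLE for multiplicative censoring, and Huang \cite{Huang} for partly interval-censored data on the line. For general channels, van der Vaart and Wellner \cite{vdVW92} studied existence and consistency. Bickel and Ritov \cite{BR} constructed different, sieve-type estimates that are efficient under minimal conditions. Van der Vaart \cite{vdV94} proved efficiency of the MLE under regularity conditions on the channel. Closest to us are van der Laan \cite{vdL} and van der Laan and Gill \cite{vdLG}, who restricted the support of the MLE to the data. They showed that, apart from empirical process conditions, what matters is that each incomplete observation be compatible with enough complete ones. We remove the empirical process conditions and quantify ``enough''. Recent analyses of semi-supervised EM \cite{WDGS,LZW} treat parametric Gaussian mixtures. The idea of replacing empirical process theory by concavity and a bound on the gradient at the truth was used for entropic optimal transport by Rigollet and Stromme \cite{RS}. Here the likelihood ratios are unbounded and the concavity is not uniform.

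\section{Expectation Maximization and Maximum Likelihood}

Let $X\sim G$ take values in a standard Borel space $\cX$. Let $k(y|x)\ge0$ be a known measurable kernel on a $\sigma$-finite space $(\mathcal Y,\mu)$, with
\[
\int k(y|x)\,\mu(dy)=1-\pi(x),\qquad \pi(x)\ge\gamma>0\quad\text{for all }x .
\]
With probability $\pi(X)$ we see $X$, and we set $\Delta=1$. Otherwise $\Delta=0$ and we see $Y$, which has sub-density $k(\cdot|X)$. The usual semi-supervised case is $\pi\equiv\gamma$. Let $O_1,\dots,O_N$ be i.i.d.\ observations with empirical mean $\PN$. Write $J$ and $I$ for the labeled and unlabeled indices, $\cS_0=\{X_j:j\in J\}$, $k_i=k(Y_i|\cdot)$, and $Hf=\int f\,dH$.

\subsection{Maximum Likelihood Estimation}
An \emph{unrestricted MLE} is a probability measure $H$ at which
\begin{equation}\label{eq:lik}
\sum_{j\in J}\log H\{X_j\}+\sum_{i\in I}\log Hk_i
\end{equation}
attains a finite maximum. Call $i\in I$ an \emph{orphan} if $k_i$ vanishes on $\cS_0$, and let $N'$ be $N$ minus the number of orphans. The \emph{sieved MLE} $\hat G$ maximizes \eqref{eq:lik}, with the orphans omitted, over probability measures on $\cS_0$. It exists and is unique by strict concavity. If $J$ is empty we put $\hat G=0$.

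\subsection{Expectation Maximization}
For a probability measure $H$ with all $Hk_i$ finite, one EM step is
\begin{equation}\label{eq:EM}
M(H)=\frac1{N(H)}\Big(\sum_{j\in J}\delta_{X_j}+\sum_{i\in I:\,Hk_i>0}\frac{k_i\,H}{Hk_i}\Big),
\end{equation}
where $N(H)$ is the number of terms and $k_iH$ has density $k_i$ with respect to $H$. Differentiating \eqref{eq:lik} along $(1+\epsilon f)H$, for bounded $f$ with $Hf=0$, shows that both kinds of MLE are fixed points of $M$.

\section{Model}

\subsection{Information operator}
Let $p_Y(y)=\int k(y|x)G(dx)$ and $Q(dy)=p_Y(y)\mu(dy)$. Put $a(x,y)=k(y|x)/p_Y(y)$ if $0<p_Y(y)<\infty$, and $a=0$ otherwise. Then $\int a\,dG=1$ for $Q$-almost every $y$. Also $\int a\,dQ\le1-\pi(x)$ for every $x$, with equality $G$-almost everywhere. Define
\begin{gather*}
Kb(y)=\int a(x,y)b(x)\,G(dx),\qquad K^*c(x)=\int a(x,y)c(y)\,Q(dy),\\
\cI b=\pi b+K^*Kb,\qquad \ell[b](O)=\Delta\, b(X)+(1-\Delta)Kb(Y).
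\end{gather*}
The operator $\cI$ has norm at most one on $L^1(G)$ and $L^\infty(G)$. Moreover $\E|\ell[b]|\le G|b|$, $\E\ell[b]=G\cI b$, and $\E\,\ell[b]\ell[f]=G(f\,\cI b)$.

By Lemma \ref{lem:op} below, $\cI$ is invertible on $L^2(G)$. For $h\in L^2(G)$ let $\ell_h=\ell[\cI^{-1}h]$. The score along $(1+\epsilon f)G$ is $\ell[f]$, so $\ell_h-Gh$ is the efficient influence function of $Gh$. Hence an estimate $\tilde G h$ is regular and \emph{efficient} if and only if \cite[Lemma 25.23]{vdV98}
\begin{equation}\label{eq:eff}
\tilde Gh=\PN\ell_h+o_P(N^{-1/2}).
\end{equation}

\subsection{Truncated chi-square information}
Our conditions are stated in terms of
\[
D_N=\E\big[(1-\Delta)\min\{a(X,Y),N\}\big]=\iint a\min\{a,N\}\,dG\,dQ .
\]
When $\pi\equiv\gamma$, it increases to $(1-\gamma)(1+\chi^2)$, where $\chi^2\le\infty$ is the chi-square information between the input and the output of the channel. If the channel reports the cell of a partition with cell probabilities $p_s$, then $D_N=(1-\gamma)\sum_s\min\{1,Np_s\}$. Thus $D_N$ is an effective number of cells. We write $\bar D_N$ for the same expectation with $a(X,Y)$ replaced by $\bar a(Y)=\sup_xa(x,Y)$.

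\section{Main Results}

Throughout, $C$ denotes a constant that depends only on $\gamma$. Probabilities are outer probabilities where necessary.

\begin{theorem}\label{thm:finite}
For every model, every $N$ and every bounded $b$, the function $h=\cI b$ satisfies
\[
\E\big|\hat Gh-\PN\ell_h\big|\le C\,\|b\|_\infty\,\frac{1+D_N}{N}.
\]
\end{theorem}

\begin{theorem}\label{thm:eff}
The sieved MLE satisfies \eqref{eq:eff} in each of the following cases:
\begin{enumerate}
\item $D_N=O(1)$ and $h\in L^2(G)$;
\item $\gamma>1/2$, $D_N=o(\sqrt N)$ and $h$ is bounded;
\item $D_N=O(N^\delta)$ for some $0<\delta<1/2$ with $(1-\gamma)4^\delta<1$, and $h\in L^{2/(1-2\delta)}(G)$.
\end{enumerate}
If $D_N=O(1)$ and $\cH$ is any $G$-Donsker class with $\sup_{\cH}|Gh|<\infty$, then $\sqrt N(\hat G-G)$ converges weakly in $\ell^\infty(\cH)$ to a tight centered Gaussian process with covariance $\mathrm{Cov}(\ell_h,\ell_{h'})$.
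\end{theorem}

The unrestricted MLE may put mass outside $\cS_0$. For $\cS\subset\cX$, let $\nu(\cS)$ be the least number of unlabeled samples that must be removed so that the remaining ones satisfy
\begin{equation}\label{eq:nu}
\frac1N\sum_{i\text{ remaining}}a(x,Y_i)\le1-\frac\gamma2\qquad\text{for all }x\in\cS .
\end{equation}

\begin{theorem}\label{thm:full}
Suppose that an item of Theorem \ref{thm:eff} applies, that $h$ is bounded on $\cX$, and that $\nu(\cX)$ obeys in probability the bound which that item places on $D_N$. Then every sequence of fixed points of $M$, and in particular every unrestricted MLE, satisfies \eqref{eq:eff}. Under Item 1), the weak convergence also holds for uniformly bounded Donsker classes. Moreover:
\begin{enumerate}
\item if $\{(1-\Delta)a(x,Y):x\in\cX\}$ is a Glivenko--Cantelli class, then $\nu(\cX)=0$ with probability tending to one;
\item if $\{k(\cdot|x):x\in\cX\}$ is a pointwise measurable VC-subgraph class, then $\nu(\cX)=O_P(\bar D_N\log^2N)$.
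\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\pi\equiv\gamma\in(0,1)$.
\begin{enumerate}
\item For every sequence $\omega_N\to\infty$ there are a model with $D_N=O(\omega_N)$ and an $h\in L^2(G)$ such that $\sqrt N(\hat Gh-Gh)$ is not bounded in probability.
\item There are a model with $D_N=O(\sqrt N)$ and an indicator function $h$ such that $\hat G$ violates \eqref{eq:eff}.
\item If $\gamma\le1/2$, there are a model with $D_N=o(\sqrt N)$ and a bounded $h$ such that $\sqrt N(\hat Gh-Gh)$ is not bounded in probability.
\end{enumerate}
\end{theorem}

For a measure $H$, let $H_j$ be its mass at $X_j$, divided equally among tied labeled samples. Then $\beta_j=1-1/(N'\hat G_j)$ is the share of $\hat G_j$ that comes from unlabeled samples. It is the sample version of the coefficient in \cite{SZ}. Put $\beta=\max_j\beta_j$, with $\beta=0$ if $J$ is empty.

\begin{theorem}\label{thm:iter}
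When $J$ is nonempty, let $H^0$ be the empirical distribution of the labeled samples and let $H^{t+1}=M(H^t)$. Then
\[
\KL(\hat G\|H^t)\le\beta^t\log N,\qquad \E\frac1{1-\beta}\le C(1+D_N).
\]
Theorem \ref{thm:eff} holds for $H^{t_N}$ in place of $\hat G$ whenever $t_N/((1+D_N)\log N)\to\infty$.
\end{theorem}

\section{Conclusion and Discussion}

Efficiency of the sieved MLE follows from a bound on how much information the channel carries, whether or not the channel is regular. The optimality in Theorem \ref{thm:sharp} is over all models with a given growth of $D_N$. A particular channel and functional can do better, and we do not claim to contain every such special case. For $\gamma\le1/2$ and bounded $h$, we have not determined whether the range of $\delta$ in Item 3) of Theorem \ref{thm:eff} is the best possible. Three examples illustrate the results for the unrestricted MLE.

\begin{example}
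Let $\cX$ be a compact metric space, let $k(y|x)$ be continuous in $x$, and let $\int\sup_xk(y|x)\mu(dy)<\infty$. This integral bounds $\E[(1-\Delta)\bar a(Y)]$, and hence $D_N$. A class that depends continuously on a compact parameter and has an integrable envelope is Glivenko--Cantelli \cite[Example 19.8]{vdV98}. So every unrestricted MLE is efficient for every bounded measurable $h$ and every $\gamma>0$. Conditions of the kind used to prove consistency already give efficiency.
\end{example}

\begin{example}
Let $\pi\equiv\gamma$ and $Y=X+\zeta$ in $\mathbb R^d$, where the independent noise has any bounded density $f$. If $f_Y$ is the density of $X+\zeta$, then for every $r>0$
\[
D_N\le\bar D_N\le\int\min\{\|f\|_\infty,Nf_Y\}\le\|f\|_\infty(2r)^d+N\,P(|X+\zeta|>r).
\]
Thus $\bar D_N=O(1)$ if $X+\zeta$ is bounded, and $\bar D_N=O(N^{d/(d+s)})$ if it has a moment of order $s$. Gaussian translates form a VC-subgraph class. Therefore, with Gaussian noise in any dimension, every unrestricted MLE is efficient for the probability of every Borel set in two situations: when $G$ has all moments and $\gamma>0$, and when $G$ has a moment of order $s>d$ and $\gamma>1/2$.
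\end{example}

\begin{example}
The condition on $\nu(\cX)$ cannot be dropped. Let $G$ be uniform on the circle of length one, let $\Omega$ be an open dense set of measure $1/2$, and let $k(y|x)=2(1-\gamma)\one_\Omega(x-y)$ with $\gamma<1/2$. Here $D_N\le2$, so $\hat G$ is efficient. An unrestricted MLE $\tilde G$ exists, since \eqref{eq:lik} depends on the masses of finitely many sets. Any fixed arc contains a point $x_0\notin\cS_0$ that lies in all the sets $\Omega+Y_i$. We may move the mass $s=\tilde G(\cS_0^c)$ to $x_0$ without lowering \eqref{eq:lik}. Optimality in the direction $\delta_{x_0}$ gives $\sum_{i\in I}1/\tilde G(\Omega+Y_i)\le N$. By the Cauchy--Schwarz inequality, and then Hoeffding's inequality with a union bound over $\cS_0$,
\[
\frac{|I|}N\le\frac1{|I|}\sum_{i\in I}\tilde G(\Omega+Y_i)\le s+\frac{1-s}2+o_P(1).
\]
So this MLE gives mass at least $1-2\gamma-o_P(1)$ to an arbitrarily short arc, and it is inconsistent.
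\end{example}

\section{Proof of Theorem \ref{thm:finite}}

We first bound some random errors that do not involve the estimate. A deterministic argument then shows that they control every fixed point.

Write $\pi_j=\pi(X_j)$. Put $A_{ij}=a(X_j,Y_i)/(N\pi_j)$ for $i\in I$ and $j\in J$, and $A_{ij}=0$ for all other pairs. For $|f|\le1$ define the row errors, the column errors and a cross term:
\begin{gather*}
\rho_i(f)=\sum_{j\in J}A_{ij}f(X_j)-Kf(Y_i),\qquad
\tau_j(f)=\sum_{i\in I}A_{ij}Kf(Y_i)-\frac{K^*Kf(X_j)}{\pi_j},\\
U(f)=\sum_{j\in J}\big(f(X_j)\tau_j(1)-\tau_j(f)\big).
\end{gather*}
Let $\psi(t)=\min\{t^2,|t|\}$. Comparing $|s|$ with $|t|$ shows that
\begin{equation}\label{eq:psi}
\psi(s+t)\le4\psi(s)+2|t| .
\end{equation}
For $|b|\le1$ set
\[
W(b)=|U(b)|+\sum_{f\in\{1,b\}}\Big(\sum_{i\in I}\psi(\rho_i(f))+\sum_{j\in J}\psi(\tau_j(f))\Big).
\]

\begin{lemma}\label{lem:noise}
$\E W(b)\le C(1+D_N)$ and $\E\nu(\cS_0)\le CD_N$.
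\end{lemma}

\begin{proof}
A labeled sample has sub-law $\pi G$, so
\begin{equation}\label{eq:A}
N^2\,\E\psi(A_{12})=\iint a\min\{a/\pi,N\}\,dG\,dQ\le D_N/\gamma .
\end{equation}
For independent integrable $Z_l$ we have $\E\psi(\sum_l(Z_l-\E Z_l))\le4\sum_l\E\psi(Z_l)$. To see this, split each $Z_l$ according to whether $|Z_l|\le1$, and apply \eqref{eq:psi} with the variance of the small parts and the absolute mean of the large parts.

Given $O_i$, the error $\rho_i(f)$ is a centered sum of $N-1$ independent terms $A_{ij}f(X_j)$, plus an offset of size at most $1/N$. Given $O_j$, the error $\tau_j(f)$ is a centered sum of the terms $A_{ij}Kf(Y_i)$, plus an offset of size at most $1/(\gamma N)$. By \eqref{eq:psi} and \eqref{eq:A}, the $\psi$ terms of $W(b)$ have total mean at most $C(1+D_N)$.

Next let $g_{ij}=A_{ij}(b(X_j)-Kb(Y_i))$ for $i\ne j$. Then $|g_{ij}|\le2A_{ij}$ and $\E[g_{ij}|O_i]=0$, while $\bar g_j=\E[g_{ij}|O_j]$ has size at most $2/(\gamma N)$. We have
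\[
U(b)=\sum_{i\ne j}g_{ij}-N\sum_j\bar g_j=\sum_{i\ne j}\Pi g_{ij}-\sum_j\bar g_j,
\]
where $\Pi g_{ij}=g_{ij}-\E[g_{ij}|O_i]-\E[g_{ij}|O_j]+\E g_{ij}$. Split $g=g'+g''$ with $g'_{ij}=g_{ij}\one\{A_{ij}\le1\}$. The terms $\Pi g'_{ij}$ are orthogonal for distinct unordered pairs. Hence
\[
\E\Big(\sum_{i\ne j}\Pi g'_{ij}\Big)^2\le2N^2\E(g'_{12})^2\le\frac{8D_N}\gamma,\qquad
\E\Big|\sum_{i\ne j}\Pi g''_{ij}\Big|\le4N^2\E|g''_{12}|\le\frac{8D_N}\gamma .
\]
This proves the first claim.

For the second, put $B_{ij}=\pi_jA_{ij}$ and $T_j(s)=\sum_iB_{ij}\one\{B_{ij}\le s\}$. Remove $i$ whenever $T_j(B_{ij})>1-\gamma/2$ for some $j\in J$. Evaluating $T_j$ at the largest remaining entry of column $j$ shows that \eqref{eq:nu} then holds on $\cS_0$.

Condition on $O_i$ and $O_j$, and suppose that $s=B_{ij}\le\gamma/4$. The other terms of $T_j(s)$ are independent, lie in $[0,s]$, and have total mean at most $1-\gamma$. Their sum has variance at most $s$ and fourth central moment at most $3s^2+s^3$. It must exceed its mean by $\gamma/4$ for the pair $(i,j)$ to cause a removal, and this has probability at most $Cs^2$. For $s>\gamma/4$ we bound the probability by one. In both cases it is at most $C\psi(A_{ij})$. Summing over pairs and using \eqref{eq:A} completes the proof.
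\end{proof}

Now let $\cS$ be $\cS_0$ or $\cX$, and let $\tilde G$ be any fixed point of $M$ carried by $\cS$. Decompose
\[
H:=\frac{N(\tilde G)}N\,\tilde G=H^\circ+S,\qquad H^\circ=\sum_{j\in J}\frac{w_j}{N\pi_j}\,\delta_{X_j},
\]
where $w_j=N\pi_jH_j$ and $S$ gives no mass to $\cS_0$. Put $v_i=Ha(\cdot,Y_i)$, $s_i=Sa(\cdot,Y_i)$ and $z=NS(\cX)$. With $0/0=0$, the fixed point equation gives
\begin{equation}\label{eq:fixed}
\frac{w_j}{\pi_j}=1+\sum_{i\in I}\frac{A_{ij}w_j}{v_i},\qquad z=\sum_{i\in I}\frac{s_i}{v_i},\qquad v_i=\sum_jA_{ij}w_j+s_i .
\end{equation}
The term $1$ is the contribution of the label. It forces $w_j\ge\gamma$.

Let $I_0$ consist of a smallest removal set for \eqref{eq:nu} together with all $i$ such that $|\rho_i(1)|>1/2$. Let $I_1=I\setminus I_0$. On $I_1$ we have $\sum_jA_{ij}\ge1/2$, so $v_i\ge\gamma/2$. With $\varphi(t)=(t-1)^2/t$, define
\[
\cE=\sum_{j\in J}\varphi(w_j)+\sum_{i\in I_1}\varphi(v_i)+z .
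\]
Since $\varphi(t)\ge t-2$, we have $\max_jw_j\le2+\cE$.

\begin{lemma}\label{lem:det}
Let $|b|\le1$ and $V=\nu(\cS)+W(b)$. Almost surely, every such fixed point satisfies
\[
N-N(\tilde G)\le CV,\qquad \cE\le CV,\qquad N\big|H^\circ\cI b-\PN\ell[b]\big|\le CV .
\]
\end{lemma}

\begin{proof}
\emph{The removed rows.} We have $|I_0|\le\nu(\cS)+4\sum_i\psi(\rho_i(1))\le4V$. Every $i$ with $v_i=0$ is in $I_0$, which gives the first claim. Since $|t|\le1+\psi(t)$,
\begin{equation}\label{eq:removed}
\sum_{i\in I_0}\sum_jA_{ij}=\sum_{i\in I_0}(1+\rho_i(1))\le CV .
\end{equation}
Let $\sigma_j(f)$ be defined like $\tau_j(f)$, with the sum taken over $I_1$. By \eqref{eq:nu}, $\sum_{i\in I_1}A_{ij}\le(1-\gamma/2)/\pi_j$. Therefore
\begin{equation}\label{eq:sigma}
|\sigma_j(f)|\le\frac2\gamma,\qquad \sigma_j(1)=\sum_{i\in I_1}A_{ij}-\frac{1-\pi_j}{\pi_j}\le1-\frac\gamma2 .
\end{equation}
Also $|\rho_i(f)|\le5/2$ on $I_1$. On these bounded ranges $t^2\le C\psi(t)$, so \eqref{eq:psi} and \eqref{eq:removed} give
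\begin{equation}\label{eq:squares}
\sum_j\sigma_j(f)^2+\sum_{i\in I_1}\rho_i(f)^2\le CV,\qquad f\in\{1,b\}.
\end{equation}

\emph{The bound on $\cE$.} Put $e_j=\sum_{i\in I_0}A_{ij}w_j/v_i$ and $e_0=\sum_{i\in I_0}s_i/v_i$, so that $e_0+\sum_{j\in J}e_j\le|I_0|$. Dividing the first equation of \eqref{eq:fixed} by $w_j$ gives
\begin{equation}\label{eq:score}
\Big(1-\frac1{w_j}\Big)+\sum_{i\in I_1}A_{ij}\Big(1-\frac1{v_i}\Big)=\sigma_j(1)+\frac{e_j}{w_j}.
\end{equation}
Multiply by $w_j-1$ and sum over $j$, using $\sum_jA_{ij}(w_j-1)=v_i-1-\rho_i(1)-s_i$. By \eqref{eq:nu}, $\sum_{I_1}s_i\le(1-\gamma/2)z$, and by \eqref{eq:fixed}, $\sum_{I_1}s_i/v_i=z-e_0$. We obtain
\begin{equation}\label{eq:energy}
\sum_j\varphi(w_j)+\sum_{I_1}\varphi(v_i)+\frac\gamma2z
\le\sum_j\sigma_j(1)(w_j-1)+\sum_{I_1}\rho_i(1)\Big(1-\frac1{v_i}\Big)+|I_0| .
\end{equation}
For $t\ge\gamma/2$ and real $r$,
\begin{equation}\label{eq:young}
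t-1=\varphi(t)+\Big(1-\frac1t\Big),\qquad
\Big|r\Big(1-\frac1t\Big)\Big|\le\frac\gamma4\varphi(t)+\frac{2r^2}{\gamma^2}.
\end{equation}
Together with \eqref{eq:sigma}, this gives $\sigma_j(1)(w_j-1)\le(1-\gamma/4)\varphi(w_j)+2\sigma_j(1)^2/\gamma^2$. The labels have made the coefficient of $\varphi(w_j)$ smaller than one, so this term can be absorbed on the left of \eqref{eq:energy}. Applying \eqref{eq:young} to the row terms as well, and then \eqref{eq:squares}, we get $(\gamma/4)\cE\le CV$.

\emph{The remainder.} Write $b_j=b(X_j)$, $c_i=Kb(Y_i)$ and $R=N(H^\circ\cI b-\PN\ell[b])$. By the definition of $\sigma_j(b)$,
\[
NH^\circ\cI b=\sum_jw_jb_j+\sum_{I_1}c_i(v_i-s_i)-\sum_jw_j\sigma_j(b).
\]
Multiplying \eqref{eq:score} by $b_j$ and summing gives
\[
\sum_jb_j\Big(1-\frac1{w_j}\Big)+\sum_{I_1}\big(c_i+\rho_i(b)\big)\Big(1-\frac1{v_i}\Big)=\sum_jb_j\sigma_j(1)+\sum_j\frac{b_je_j}{w_j}.
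\]
We combine these two equations with $N\PN\ell[b]=\sum_Jb_j+\sum_Ic_i$ and the identity in \eqref{eq:young}. The first order terms cancel, leaving
\begin{align*}
R={}&\sum_j\big(b_j-\sigma_j(b)\big)\varphi(w_j)+\sum_{I_1}c_i\varphi(v_i)-\sum_{I_1}c_is_i\\
&-\sum_j\sigma_j(b)\Big(1-\frac1{w_j}\Big)-\sum_{I_1}\rho_i(b)\Big(1-\frac1{v_i}\Big)\\
&+\sum_j\big(b_j\sigma_j(1)-\sigma_j(b)\big)+\sum_j\frac{b_je_j}{w_j}-\sum_{I_0}c_i .
\end{align*}
In absolute value, the first line is at most $C\cE$. The second is at most $CV$ by \eqref{eq:young} and \eqref{eq:squares}. The first sum in the third line differs from $U(b)$ by at most twice \eqref{eq:removed}, and the last two sums are at most $C|I_0|$. Hence $|R|\le CV$.
\end{proof}

To finish, scale $b$ so that $|b|\le1$, and take $\tilde G=\hat G$ and $\cS=\cS_0$. Then $H^\circ=(N'/N)\hat G$, so $|\hat Gh-H^\circ h|\le(N-N')/N$. The two lemmas give the theorem. The event that $J$ is empty contributes at most $(1-\gamma)^N\le1/(\gamma N)$.

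\section{Proof of Theorem \ref{thm:eff}}

The operator $\mathrm{Id}-\cI$ is the derivative of population EM at $G$. Its norm has a product bound of the kind found in \cite{SZ}: a factor $1-\gamma$ due to the labels, times a factor that may exceed one.

\begin{lemma}\label{lem:op}
For $2\le p\le\infty$, the norm of $\mathrm{Id}-\cI$ on $L^p(G)$ is at most $(1-\gamma)2^{1-2/p}$. If this is less than one, then $\cI$ is invertible on $L^p(G)$.
\end{lemma}

\begin{proof}
On $L^2(G)$ the operator $\cI$ is self-adjoint. By Jensen's inequality, $G(b\,\cI b)=G(\pi b^2)+Q((Kb)^2)$ lies between $\gamma Gb^2$ and $Gb^2$. This gives the case $p=2$. The formula
\[
(\mathrm{Id}-\cI)b(x)=\int a(x,y)\big(b(x)-Kb(y)\big)Q(dy)
\]
gives the case $p=\infty$. Both bounds hold for complex $b$, so the Riesz--Thorin theorem gives the other cases. The inverse is the Neumann series.
\end{proof}

\subsection{Items 1)--3)}
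Take $p=2$, $p=\infty$ and $p=2/(1-2\delta)$ in the three items respectively. Lemma \ref{lem:op} gives $b=\cI^{-1}h\in L^p(G)$. We show that
\begin{equation}\label{eq:Hcirc}
H^\circ h=\PN\ell_h+o_P(N^{-1/2})
\end{equation}
for fixed points carried by $\cS$, whenever $\nu(\cS)$ obeys in probability the bound placed on $D_N$. For $p=\infty$ this follows at once from Lemmas \ref{lem:noise} and \ref{lem:det}.

Let $p<\infty$. For each $\epsilon>0$,
\[
N\,G\big(|b|\one\{|b|>\epsilon N^{1/p}\}\big)\le\epsilon^{1-p}N^{1/p}\,G\big(|b|^p\one\{|b|>\epsilon N^{1/p}\}\big)=o(N^{1/p}).
\]
Letting $\epsilon$ decrease slowly, we can write $b=b'+b''$ with both $\|b'\|_\infty$ and $NG|b''|$ of order $o(N^{1/p})$. The two lemmas apply to $b'$ after scaling. For $b''$ we use
\[
N\big|H^\circ\cI b''-\PN\ell[b'']\big|\le(2+\cE)\sum_{j\in J}\frac{|\cI b''(X_j)|}{\pi_j}+N\PN|\ell[b'']| ,
\]
where the sum over $J$ and the last term each have mean at most $NG|b''|$. Altogether,
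\[
N|H^\circ h-\PN\ell_h|=o_P(N^{1/p})\,\big(1+D_N+\nu(\cS)\big).
\]
The last factor is $O_P(N^{1/2-1/p})$, which proves \eqref{eq:Hcirc}.

For $\hat G$, the condition on $\nu(\cS_0)$ holds by Lemma \ref{lem:noise}. In all three items $N-N'=o_P(\sqrt N)$. So $\hat Gh=(N/N')H^\circ h$ satisfies \eqref{eq:eff}.

\subsection{Weak convergence}
We use three facts about a Donsker class with bounded means \cite[Examples 2.10.7 and 2.10.10, Lemma 2.10.14]{vdVW96}. Its differences form a Donsker class. Its product with a fixed bounded function is Donsker. Its squares satisfy the uniform law of large numbers in probability.

Let $G_N=\sum_{j\in J}\delta_{X_j}/(N\pi_j)$. By the second fact, $\sqrt N(G_N-G)$ is asymptotically equicontinuous on $\cH$ for the $L^2(G)$ metric, in which $\cH$ is totally bounded. Since $\sum_j(w_j-1)^2\le\cE(2+\cE)$, the Cauchy--Schwarz inequality gives, for $f=h-h'$,
\[
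\sqrt N\,|(H^\circ-G_N)f|\le\gamma^{-1}\sqrt{\cE(2+\cE)}\,\Big(\frac1N\sum_{l=1}^Nf(X_l)^2\Big)^{1/2}.
\]
The last sum includes the unseen $X_l$. Here $\cE=O_P(1)$, so the first and third facts show that $\sqrt N(H^\circ-G)$ is asymptotically equicontinuous. Its finite-dimensional limits are given by \eqref{eq:Hcirc}, and weak convergence follows. The factor $N/N'=1+O_P(1/N)$ does not change the limit.

\section{Proof of Theorem \ref{thm:full}}

The previous section applies to $H^\circ$ with $\cS=\cX$. The measure $\tilde G-H^\circ$ is nonnegative and has mass $(N-N(\tilde G)+z)/N$, which is $o_P(N^{-1/2})$ by Lemmas \ref{lem:noise} and \ref{lem:det}. This proves the assertions for bounded functions and uniformly bounded classes.

\subsection{Item 1)}
Each function $(1-\Delta)a(x,Y)$ has mean at most $1-\gamma$. Hence \eqref{eq:nu} holds without any removal, with probability tending to one.

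\subsection{Item 2)}
Let $T=N/\log^2N$, and remove every $i$ with $\bar a(Y_i)>T$. By Markov's inequality, the expected number removed is at most $\bar D_N\log^2N$. The functions
\[
f_x=(1-\Delta)\,a(x,Y)\,\one\{\bar a(Y)\le T\}/T
\]
take values in $[0,1]$ and satisfy $\E f_x^2\le1/T$. They are the functions $k(\cdot|x)$ multiplied by one nonnegative function, so their VC index is bounded independently of $N$.

For a pointwise measurable VC-subgraph class bounded by one, with second moments at most $\sigma^2\le1/4$, the expected supremum of $|\PN f-\E f|$ is at most
\[
c\Big(\sigma\sqrt{\log(1/\sigma)/N}+\log(1/\sigma)/N\Big),
\]
where $c$ depends only on the index \cite[Corollary 5.1]{CCK}. Thus $T\sup_x|\PN f_x-\E f_x|=O_P((\log N)^{-1/2})$, and \eqref{eq:nu} holds with probability tending to one.

\section{Proof of Theorem \ref{thm:sharp}}

Put
\[
R_N=N'(\hat Gh-Gh)-N\PN(\ell_h-Gh).
\]
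We always have $D_N=o(N)$ by dominated convergence, so $N'/N\to1$ in probability. Therefore \eqref{eq:eff} implies $R_N=o_P(\sqrt N)$, and tightness of $\sqrt N(\hat Gh-Gh)$ implies $R_N=O_P(\sqrt N)$. We contradict these by producing many orphans.

\begin{lemma}\label{lem:orphan}
Let $F\subset\mathcal Y$ satisfy $NQ(F)=\lambda\ge1$, and let $G\{x:k(y|x)>0\}\le1/N$ for all $y\in F$. Then the number $Z$ of orphans with output in $F$ satisfies $P(Z\ge\lambda/6)\ge1/60$.
\end{lemma}

\begin{proof}
We have $\E Z\ge\lambda(1-1/N)^{N-1}\ge\lambda/e$ and $\E Z^2\le\lambda^2+\lambda\le2\lambda^2$. The Paley--Zygmund inequality gives $P(Z\ge\lambda/(2e))\ge1/(8e^2)$.
\end{proof}

\subsection{Items 1) and 2)}
Let $X=(s,u)$, where $s$ is a cell and $u\in\{0,1\}$ is an independent fair bit. The channel reports $s$. Block $l\ge1$ consists of $n_l$ cells of mass $1/N_l$, and one extra cell carries the remaining mass. Let $h=t_lu$ on block $l$ and $h=0$ on the extra cell. Then
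\[
D_N\le1+\sum_ln_l\min\{1,N/N_l\}.
\]
In both choices below, the extra cell has mass at least $1/2$, $t_l\ge1$ and $Gh\le1/4$. So the cell average $\bar h$ of $h$ satisfies $\bar h-Gh\ge t_l/4$ on block $l$.

One checks directly that $\ell_h=\bar h+\Delta(h-\bar h)/\gamma$. The measure $N'\hat G$ gives each cell that contains a labeled sample its total count, spread equally over its labeled samples. Condition on the cells and the indicators $\Delta$. Flipping all the bits shows that the law of $R_N$ is symmetric about
\[
-\sum_{i\text{ orphan}}\big(\bar h(X_i)-Gh\big).
\]
With probability tending to one, the extra cell has no orphan. Lemma \ref{lem:orphan}, with $N=N_l$ and $\lambda=(1-\gamma)n_l$, now gives
\begin{equation}\label{eq:bias}
P\Big(R_{N_l}\le-\frac{(1-\gamma)n_lt_l}{24}\Big)\ge\frac1{120}-o(1).
\end{equation}

For Item 1) we may assume $\omega_N\ge1$. Take $n_l=4^l$ and $t_l=(N_l/8^l)^{1/2}$. Choose $N_l\ge32^l$ so large that $4^l\min\{1,N/N_l\}\le2^{-l}\omega_N$ for all $N$. Then $D_N\le1+\omega_N$, $Gh^2\le1$ and $Gh\le1/6$. In \eqref{eq:bias} we have $n_lt_l=2^{l/2}\sqrt{N_l}$, so $R_N$ is not $O_P(\sqrt N)$.

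For Item 2) take $n_l=2^{l+1}$, $N_l=n_l^2$ and $t_l=1$. Then $D_N=O(\sqrt N)$, $Gh=1/4$ and $n_lt_l=\sqrt{N_l}$. So $R_N$ is not $o_P(\sqrt N)$.

\subsection{Item 3)}
We build a chain on which $\cI^{-1}$ has large supremum norm, and we place orphans where their influence is largest.

\emph{The chain.} Take states $0,\dots,L$ with masses proportional to $\eta^{-2x}$, where $0<\eta<1/2$. For $1\le x\le L$, an output called edge $x$ is emitted by state $x-1$ with probability $1/2-\eta$, and by state $x$ with probability $\eta$. With the remaining probability, which is at least $1/2\ge\gamma$, the state is \emph{identified}. This happens through a label with probability $\gamma$, and otherwise through an output that names the state. State $0$ emits its name with probability at least $\eta$.

As $\eta\to0$, the posterior given edge $x$ concentrates on $x$. Hence $\cI b(x)\to(b(x)+b(x+1))/2$ for $x<L$, and $\cI b(L)\to b(L)$. Take $b(x)=(-1)^x(L-x)$, and fix $\eta$ so small that $h=\cI b$ satisfies $|h|\le1$. Note that $b(0)=L$.

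\emph{The model.} Let block $l\ge1$ be a chain with $L=l^2$, with its own outputs and total mass $P_l=2^{-l-1}/N_{l-1}$. Here $N_0=1$, and the integers $N_l\ge4N_{l-1}$ are chosen inductively below. The remaining mass goes to one state that is always identified, where $b=h=0$.

Let $g_l$ be the mass of state $0$ of block $l$, and require $N_l\ge1/g_l$. Split that state into $\lceil g_lN_l\rceil$ equally likely substates. They behave as before, except that a part of the naming probability is transferred to a \emph{private} output that names the substate. We give the private outputs of block $l$ total $Q$-mass $1/(l\sqrt{N_l})$, which is possible for large $N_l$. Extend $b$ and $h$ as constants across substates. The equation $h=\cI b$ still holds on each block. Since $\cI$ is block diagonal, $b=\cI^{-1}h$. In particular, $\ell_h=l^2$ on the private outputs of block $l$.

A single output $y$ contributes at most $\sum_xG\{x\}a(x,y)k(y|x)\le1$ to $D_N$. So the non-private outputs of block $l$ contribute at most $\min\{2l^2+1,NP_l\}$. On its private outputs, the nonzero values of $a$ lie in $[N_l,2N_l]$. Therefore
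\[
D_N\le O(\log^3N)+\sqrt N\sum_l\frac2l\min\Big\{\sqrt{N/N_l},\sqrt{N_l/N}\Big\}=o(\sqrt N).
\]

\emph{The estimate at $N=N_l$.} With probability at least $1-2^{-l}$, no sample falls in a later block. Let $H=(N'/N)\hat G$, and merge the substates. On blocks $1,\dots,l$, equation \eqref{eq:EM} becomes
\begin{equation}\label{eq:finite}
H\{x\}=f_x+\sum_{\text{edges }y}f_y\,\frac{k(y|x)H\{x\}}{\sum_{x'}k(y|x')H\{x'\}} .
\end{equation}
Here $Nf_x$ counts the non-orphan samples that identify $x$ or one of its substates, and $Nf_y$ counts the non-orphan samples with output $y$.

For positive $f$, \eqref{eq:finite} has a unique positive solution, because it is the stationarity condition of the strictly concave function $\sum f_x\log H\{x\}+\sum f_y\log Hk(y|\cdot)-\sum H\{x\}$. At the population frequencies $f^0$ of the unsplit model, the solution is $G$. Writing $H=(1+\theta)G$, the linearization there is
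\[
G\{x\}\,\cI\theta(x)=(f_x-f^0_x)+\sum_y(f_y-f^0_y)\,a(x,y)\,G\{x\}.
\]
Since $\cI$ is invertible, the implicit function theorem applies. Multiplying by $b(x)$ and summing over $x$ gives, near $f^0$,
\[
Hh=\sum_xf_xb(x)+\sum_yf_yKb(y)+O(|f-f^0|^2).
\]
Hence
\[
R_N=-\sum_{i\text{ orphan}}\big(\ell_h(O_i)-Gh\big)+O(N|f-f^0|^2).
\]
The vector $f^0$, its neighborhood and the implied constant do not depend on $N_l$ or on the later blocks.

Let $Z$ count the orphans among the private outputs of block $l$, and let $N_l\to\infty$ with the earlier choices fixed. With probability tending to one, there are no other orphans outside the later blocks. Also $Z=O_P(\sqrt{N_l})$, so $|f-f^0|=O_P(N_l^{-1/2})$. We can therefore fix $N_l$ so large that
\[
P\big(|R_{N_l}+(l^2-Gh)Z|\le\sqrt{N_l}\big)\ge1-2^{1-l}.
\]
Lemma \ref{lem:orphan}, with $\lambda=\sqrt{N_l}/l$, shows that $R_{N_l}/\sqrt{N_l}\le1-(l^2-1)/(6l)$ with probability at least $1/60-2^{1-l}$. So $R_N$ is not $O_P(\sqrt N)$.

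\section{Proof of Theorem \ref{thm:iter}}

Let $H$ be a probability measure on $\cS_0$ with positive masses. Sums over $i$ below omit the orphans. Put
\[
x_j=\frac{\hat G_j}{H_j},\qquad y_i=\frac{\hat Gk_i}{Hk_i},\qquad q_{ij}=\frac{k_i(X_j)\hat G_j}{\hat Gk_i}.
\]
Then $\sum_jq_{ij}=1$, $N'\hat G_j=1+\sum_iq_{ij}$, and
\[
\frac{M(H)_j}{H_j}=\frac{x_j+\sum_iq_{ij}y_i}{1+\sum_iq_{ij}} .
\]
Jensen's inequality, used as in Csisz\'ar and Tusn\'ady \cite{CT}, gives
\[
N'\big[\KL(\hat G\|H)-\KL(\hat G\|M(H))\big]\ge\sum_j\log x_j+\sum_i\log y_i .
\]
Since $1/y_i=\sum_jq_{ij}/x_j$, we have $\sum_j1/x_j+\sum_i1/y_i=N'$. With $\xi(t)=t-1-\log t\ge0$, the right side above therefore equals $\sum_j\xi(1/x_j)+\sum_i\xi(1/y_i)$. We keep only the labeled terms. As $\KL(\hat G\|H)=\sum_j\hat G_j\xi(1/x_j)$, we get
\[
\KL(\hat G\|M(H))\le\sum_j\beta_j\hat G_j\,\xi(1/x_j)\le\beta\,\KL(\hat G\|H).
\]
The first claim follows from $\KL(\hat G\|H^0)\le\log N$. The second follows from $1/(1-\beta_j)=w_j/\pi_j\le(2+\cE)/\gamma$ and Lemmas \ref{lem:noise} and \ref{lem:det}.

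For the stated $t_N$ we have $t_N(1-\beta)/\log N\to\infty$ in probability. Pinsker's inequality then gives $\|H^{t_N}-\hat G\|_1=o_P(1/N)$. Finally, $\max_j|h(X_j)|\le(\sum_lh(X_l)^2)^{1/2}=O_P(\sqrt N)$ for each $h\in L^2(G)$, and uniformly over the Donsker classes of Theorem \ref{thm:eff}. Replacing $\hat G$ by $H^{t_N}$ thus changes the estimates by $o_P(N^{-1/2})$.

\begin{thebibliography}{99}
\bibitem{SZ} E.~Sula and L.~Zheng, ``On the semi-supervised expectation maximization,'' arXiv:2211.00537, 2022.
\bibitem{HI} R.~Z. Has'minskii and I.~A. Ibragimov, ``On asymptotic efficiency in the presence of an infinite-dimensional nuisance parameter,'' in \emph{Probability Theory and Mathematical Statistics}, Lecture Notes in Math. 1021, Springer, 1983.
\bibitem{VZ} Y.~Vardi and C.-H. Zhang, ``Large sample study of empirical distributions in a random-multiplicative censoring model,'' \emph{Ann. Statist.}, vol.~20, pp. 1022--1039, 1992.
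\bibitem{Huang} J.~Huang, ``Asymptotic properties of nonparametric estimation based on partly interval-censored data,'' \emph{Statistica Sinica}, vol.~9, pp. 501--519, 1999.
\bibitem{vdVW92} A.~W. van der Vaart and J.~A. Wellner, ``Existence and consistency of maximum likelihood in upgraded mixture models,'' \emph{J. Multivariate Anal.}, vol.~43, pp. 133--146, 1992.
\bibitem{BR} P.~J. Bickel and Y.~Ritov, ``Efficient estimation using both direct and indirect observations,'' \emph{Theory Probab. Appl.}, vol.~38, 1993.
\bibitem{vdV94} A.~W. van der Vaart, ``Maximum likelihood estimation with partially censored data,'' \emph{Ann. Statist.}, vol.~22, pp. 1896--1916, 1994.
\bibitem{vdL} M.~J. van der Laan, \emph{Efficient and Inefficient Estimation in Semiparametric Models}, CWI Tract 114, Amsterdam, 1996.
\bibitem{vdLG} M.~J. van der Laan and R.~D. Gill, ``Efficiency of NPMLE in nonparametric missing data models,'' \emph{Math. Methods Statist.}, vol.~8, pp. 251--276, 1999.
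\bibitem{WDGS} T.~Wang, E.~Dobriban, M.~Gataric, and R.~J. Samworth, ``Sharp-SSL: Selective high-dimensional axis-aligned random projections for semi-supervised learning,'' arXiv:2304.09154, 2023.
\bibitem{LZW} X.~Li, J.~Zhou, and H.~Wang, ``Gaussian mixture model with rare events,'' arXiv:2405.16859, 2024.
\bibitem{RS} P.~Rigollet and A.~J. Stromme, ``On the sample complexity of entropic optimal transport,'' arXiv:2206.13472, 2022.
\bibitem{vdV98} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vdVW96} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato, ``Gaussian approximation of suprema of empirical processes,'' \emph{Ann. Statist.}, vol.~42, pp. 1564--1597, 2014.
\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statistics \& Decisions}, Suppl.~1, pp. 205--237, 1984.
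\end{thebibliography}

\end{document}
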